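# The critical refinement rate of the multigrid Newton method for nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how fast the trial spaces may grow in the multigrid method of Xu, Xie and Yue, which takes one Newton step per level. For exponentially convergent Galerkin discretizations and a sufficiently fine initial space, a refinement index below 2 gives the optimal error, while an index above 2 destroys exponential convergence. Doubling is therefore critical. Under an assumption on the shape of the projection error, we show that the rescaled errors then follow a quadratic map. We analyze this map for the one-dimensional Dirichlet problem without potential, discretized by sine modes. For the Gross–Pitaevskii equation, doubling is optimal when the interaction strength $\zeta$ is small. When $\zeta$ is large, it gives a strictly smaller exponential rate than the Galerkin method, however fine the initial space. The number of modes that must be withheld per level is asymptotic to a constant times $\sqrt\zeta$, and we characterize the constant. For the quintic and all higher odd powers, doubling is optimal for every $\zeta$. Mixing with halved parameters does not remove the loss, but one diagonal smoothing step does.

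## 1 Introduction

Nonlinear eigenvalue problems describe the ground states of many quantum systems. A basic example is the Gross–Pitaevskii equation for Bose–Einstein condensates, which is commonly discretized by finite elements or by sine and Fourier modes [2, 7]. For analytic periodic data, Fourier discretization converges exponentially [9].

Solving the nonlinear problem in a large space is expensive, so Newton iteration is often combined with a sequence of nested spaces. Bank and Rose [3] showed that, asymptotically, one Newton step per level suffices for nonlinear finite element equations. Axelsson [1] and Xu [18] showed that a single step can bridge very different mesh sizes, and Layton and Lenferink [15] treated rapidly refined sequences of meshes. For nonlinear eigenvalue problems, two-grid methods, including planewave versions, were analyzed in [6]. H. Xie, Xu and Yue [17], and later Xu, M. Xie and Yue [19], applied one Newton step per level to the eigenpair $(\lambda,u)$ and obtained optimal finite element errors under uniform refinement. All of these results are sufficient conditions. We know of no matching lower bound for the multilevel iteration.

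The induction in [19] rests on the fact that the squared error of one level is dominated by the discretization error of the next. Uniform mesh refinement leaves ample room in this inequality. A spectral method in which the number of modes is doubled leaves none, because its error is itself squared from level to level. *Is one Newton step per level still enough?* For formal power series the answer is yes [4]. For trigonometric series, however, two omitted high modes combine to produce an error in the low modes, and this error is passed to all later levels.

In this paper, we show that the answer depends on the nonlinearity. We first derive from the normalization constraint a lower bound which shows that the critical refinement index is 2. At this index, we reduce the question to the orbit of zero under a quadratic map, provided the projection errors satisfy Assumption (A) below. We then consider
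$$-u''+\zeta u^{2p+1}=\lambda u\ \text{ in }(0,1),\qquad u(0)=u(1)=0,\qquad \int_0^1u^2=1,$$
with $2N_k$ sine modes on level $k$, where $N_{k+1}=2N_k-s$ and $s$ is a fixed integer. For every sufficiently large $N_1$, we obtain the following results.

- If $p=1$ and $\zeta$ is small, the method is optimal exactly when $s\ge0$.
- If $p=1$ and $\zeta$ is large, plain doubling ($s=0$) is not optimal. The error is eventually at least $\delta^{1-\gamma}$ with $\gamma>0$, where $\delta$ is the best approximation error. Among offsets $s\ge0$, the transition to optimality occurs at $s=(c_*+o(1))\sqrt\zeta$. The constant $c_*>0$ is determined by a boundary value problem on the half-line.
- If $p\ge2$, the method is optimal for all $\zeta>0$ and all $s$.

These results do not conflict with the finite element theorem of [19], whose refinement is far slower than the critical rate.

The paper is arranged in the following way. Section 2 introduces the problem and its discretization. Section 3 gives lower and upper error bounds. Section 4 derives the quadratic map, and Section 5 examines mixing and smoothing. Section 6 proves the three results above, and Section 7 concludes.

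## 2 Preliminaries of the model problem

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$, and $\|v\|_1=\|\nabla v\|_0$. The symbol $\lesssim$ hides constants independent of the level and of the initial space. We consider
$$-\Delta u+Wu+\zeta u^{2p+1}=\lambda u,\qquad u\in H_0^1(\Omega),\qquad\|u\|_0=1.\tag{2.1}$$
Here $W\in L^\infty(\Omega)$, $\zeta>0$, and $p\ge1$ is an integer, with $p=1$ if $d=3$. Throughout, $z=(\lambda,u)$ is the ground state. It is the only solution with $u>0$, and $\pm u$ are the only minimizers of the associated energy on the unit sphere (see [7]).

Let $X=\mathbb R\times H_0^1(\Omega)$ and $Z=\mathbb R\times L^{2p+2}(\Omega)$, each with the sum norm. The embeddings $X\subset Z$ and $Z^*\subset X^*$ are compact. As in [19], we write (2.1) as $\mathcal G(z)=0$, where
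$$\langle\mathcal G(\mu,y),(\nu,v)\rangle=(\nabla y,\nabla v)+\langle\mathcal N(\mu,y),(\nu,v)\rangle,$$
$$\langle\mathcal N(\mu,y),(\nu,v)\rangle=(Wy+\zeta y^{2p+1}-\mu y,v)+\tfrac\nu2(1-\|y\|_0^2).$$
By Hölder's inequality, $\mathcal N:Z\to Z^*$ is a continuous polynomial map. Its quadratic part at $z$, namely $\mathcal B(Y)=\frac12\mathcal N''(z)[Y,Y]$, is
$$\langle\mathcal B(\mu,y),(\nu,v)\rangle=\big(p(2p+1)\zeta u^{2p-1}y^2-\mu y,v\big)-\tfrac\nu2\|y\|_0^2.$$
On bounded subsets of $Z$, the remainder $\mathcal R(\tilde z,\bar z)=\mathcal G(\bar z)-\mathcal G(\tilde z)-\mathcal G'(\tilde z)(\bar z-\tilde z)$ therefore satisfies
$$\|\mathcal R(\tilde z,\bar z)\|_{Z^*}\lesssim\|\tilde z-\bar z\|_Z^2,\qquad
\|\mathcal R(\tilde z,\bar z)-\mathcal B(\tilde z-\bar z)\|_{Z^*}\lesssim(\|\tilde z-z\|_Z+\|\bar z-z\|_Z)^3.\tag{2.2}$$

Let $V_1\subset V_2\subset\cdots$ be finite-dimensional spaces whose union is dense in $H_0^1(\Omega)$. Put $X_N=\mathbb R\times V_N$, let $P_N$ be the $H_0^1$-orthogonal projection onto $V_N$, and set
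$$\delta_N=\|u-P_Nu\|_1.$$
Let $z_N=(\lambda_N,u_N)$ be a Galerkin ground state, that is, an energy minimizer on the unit sphere of $V_N$ with its multiplier, chosen so that $(u_N,u)\ge0$. Compactness and uniqueness give $z_N\to z$ in $X$. The next two lemmas are versions of standard results [7, 19] in the norms we need.

**Lemma 2.1.** *There is $\rho>0$ with the following property. If $N$ is large, $\|\tilde z-z\|_Z\le\rho$ and $f\in X^*$, then the problem $\langle\mathcal G'(\tilde z)Y,\Phi\rangle=\langle f,\Phi\rangle$ for all $\Phi\in X_N$ has a unique solution $Y=S_N(\tilde z)f\in X_N$. As operators from $X^*$ to $X$,*
$$\|S_N(\tilde z)\|\lesssim1,\qquad\|S_N(\tilde z)-S_N(z)\|\lesssim\|\tilde z-z\|_Z.$$
*Moreover, $S_N(z)f\to\mathcal G'(z)^{-1}f$ uniformly for $f$ in bounded subsets of $Z^*$.*

*Proof.* With $L=-\Delta+W+(2p+1)\zeta u^{2p}-\lambda$, we have
$$\langle\mathcal G'(z)(\mu,y),(\nu,v)\rangle=\langle Ly,v\rangle-\mu(u,v)-\nu(u,y).$$
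Since $u>0$, it is the first eigenfunction of $-\Delta+W+\zeta u^{2p}$. Thus $\langle Lv,v\rangle\ge2p\zeta\int u^{2p}v^2>0$ for $v\ne0$. As $L$ is a compact perturbation of $-\Delta$, it is coercive. Its Galerkin inverses $L_N^{-1}$ converge pointwise to $L^{-1}$, and the scalar Schur complements $(u,L_N^{-1}u)$ tend to $(u,L^{-1}u)>0$. Hence $S_N(z)$ is uniformly bounded and converges pointwise, and so uniformly on precompact subsets of $X^*$. The other claims follow from $\|\mathcal G'(\tilde z)-\mathcal G'(z)\|\lesssim\|\tilde z-z\|_Z$ and a Neumann series. ∎

**Lemma 2.2.** *Let $\tilde z=(\lambda,P_Nu)$. For large $N$,*
$$\|z_N-\tilde z\|_X\lesssim\|\mathcal N(\tilde z)-\mathcal N(z)\|_{X^*},\qquad\|z-z_N\|_X\lesssim\delta_N.$$

*Proof.* On test functions in $X_N$, we have $\mathcal G(z_N)=0$ and $\mathcal G(\tilde z)=\mathcal N(\tilde z)-\mathcal N(z)$. Hence
$$z_N-\tilde z=-S_N(\tilde z)\big(\mathcal N(\tilde z)-\mathcal N(z)+\mathcal R(\tilde z,z_N)\big).$$
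Since $z_N-\tilde z\to0$, the remainder can be absorbed by (2.2). The second estimate follows from the first. ∎

## 3 Two-sided error estimates for the multigrid Newton iteration

We now state the method. All integrals and linear solves are taken to be exact.

**Algorithm 3.1.** Given indices $N_1<N_2<\cdots$, set $z^1=z_{N_1}$. For $k=1,2,\dots$:

1. Find $\hat z^{k+1}\in X_{N_{k+1}}$ such that
$$\langle\mathcal G'(z^k)(\hat z^{k+1}-z^k),\Phi\rangle=-\langle\mathcal G(z^k),\Phi\rangle\qquad\forall\,\Phi\in X_{N_{k+1}}.$$
2. Set $z^{k+1}=(\lambda^{k+1},u^{k+1})=(1-\theta_{k+1})z^k+\theta_{k+1}\hat z^{k+1}$.

Unless mixing is mentioned, we take $\theta_k=1$, which is Algorithm 4.2 of [19]. Algorithm 5.3 of [19] selects $\theta_k$ from $\{1,\frac12,\frac14,\dots\}$.

We call the method **optimal** if it is defined on all levels and $\|z^k-z_{N_k}\|_X=o(\delta_{N_k})$ as $k\to\infty$. This implies $\|z-z^k\|_X=O(\delta_{N_k})$. We say that it **loses order** if there is $\gamma>0$ such that $\|u-u^k\|_0\ge\delta_{N_k}^{1-\gamma}$ for all large $k$.

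The linearized constraint acts like Heron's iteration for a square root. This gives a lower bound with no unknown constant.

**Theorem 3.1.** *Let $D_k=\|u-u^k\|_0/(2+\|u-u^k\|_0)$. For arbitrary $\theta_k\in[0,1]$, and as long as the iterates are defined,*
$$D_{k+1}\ge D_k^2.$$

*Proof.* The test function $\Phi=(1,0)$ gives $2(u^k,u^{k+1}-u^k)=\theta_{k+1}(1-\|u^k\|_0^2)$. Therefore
$$\|u^{k+1}\|_0^2-1=(1-\theta_{k+1})(\|u^k\|_0^2-1)+\|u^{k+1}-u^k\|_0^2.$$
By induction, $\|u^k\|_0\ge1$. With $e_k=\|u-u^k\|_0$, the triangle inequality yields
$$(1+e_{k+1})^2-1\ge\|u^{k+1}-u^k\|_0^2\ge(e_k-e_{k+1})^2.$$
Thus $e_{k+1}\ge e_k^2/(2+2e_k)$, which is equivalent to the claim. ∎

**Theorem 3.2.** *There is $A\ge1$ such that, for all sufficiently large $N_1$, Algorithm 3.1 is defined on all levels, and $E_k=A\|z-z^k\|_Z$ and $\eta_k=4A\|z-z_{N_k}\|_Z$ satisfy*
$$E_{k+1}\le\max\{E_k^2,\eta_{k+1}\},\qquad\|z^{k+1}-z_{N_{k+1}}\|_X\lesssim E_k^2+\eta_{k+1}^2.$$

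*Proof.* Suppose that $\|z^k-z\|_Z\le\rho$. Since $\mathcal G(z_{N_{k+1}})$ vanishes on $X_{N_{k+1}}$,
$$z^{k+1}-z_{N_{k+1}}=S_{N_{k+1}}(z^k)\,\mathcal R(z^k,z_{N_{k+1}}).\tag{3.1}$$
By (2.2), we can fix $A$ so that the $X$- and $Z$-norms of (3.1) are at most $\frac A2(\|z-z^k\|_Z^2+\|z-z_{N_{k+1}}\|_Z^2)$. Take $N_1$ so large that every $\eta_k\le\min\{1,\rho\}$. Then
$$E_{k+1}\le\tfrac12E_k^2+\tfrac1{32}\eta_{k+1}^2+\tfrac14\eta_{k+1}\le\max\{E_k^2,\eta_{k+1}\}.$$
Since $E_1\le\eta_1$, induction gives $E_k\le\min\{1,\rho\}$ on every level. ∎

**Corollary 3.3.** *Assume that $N^{-1}\log\delta_N\to-\sigma$ with $0<\sigma<\infty$.*

*(i) If $N_{k+1}\le\beta N_k$ with $\beta<2$, and $N_1$ is sufficiently large, the method is optimal.*

*(ii) If $N_{k+1}\ge\beta N_k$ with $\beta>2$, then, with or without mixing, $\|u-u^k\|_0\ge\exp(-cN_k^{\log2/\log\beta})$ for some $c>0$. In particular, the convergence is not exponential in $N_k$.*

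*Proof.* For (i), fix $\sigma_1\in(\beta\sigma/2,\sigma)$. If $N_1$ is large, Lemma 2.2 gives $\eta_k\le e^{-\sigma_1N_k}$. Theorem 3.2 then gives $E_k\le e^{-\sigma_1N_k}$ and
$$\|z^{k+1}-z_{N_{k+1}}\|_X\lesssim e^{-2\sigma_1N_{k+1}/\beta}=o(\delta_{N_{k+1}}).$$
For (ii), use $D_k\ge D_1^{2^{k-1}}$, $D_1>0$ and $2^{k-1}\le N_k^{\log2/\log\beta}$. ∎

**Remark 3.4.** Theorem 3.1 uses only the constraint, so it applies to all models and finite element spaces in [19]. For example, let $u^1\ne u$, $h_1<1$ and $h_{k+1}=h_k^\beta$ with $\beta>2$. Then the error is not $O(h_k^\alpha)$ for any $\alpha>0$, although a single Newton step can tolerate $h_2=h_1^4$ [1, 18].

## 4 Multigrid method at the critical refinement index

From now on, we fix an integer $s$ and take
$$N_{k+1}=2N_k-s.\tag{4.1}$$
The outcome now depends on the shape of the projection error as well as its size. We use the following assumption, which is verified for two examples in Section 6.

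**Assumption (A).** There are $\sigma>0$ and a function $m\ge0$ such that $\tau_N=e^{\sigma N}(P_Nu-u)$ satisfies
$$\tau_N\rightharpoonup0\ \text{in }L^{2p+2},\qquad\tau_N^2\rightharpoonup m\ \text{in }L^{p+1},\qquad\|\tau_N\|_1\to\infty,\qquad\log\|\tau_N\|_1=o(N).$$

Assumption (A) is in force throughout Sections 4 and 5.

### 4.1 One step of the rescaled method

Define
$$\varepsilon_k=e^{-\sigma(N_k-s)},\qquad t=e^{-2\sigma s},\qquad Y^k=\varepsilon_k^{-1}(z^k-z_{N_k}).$$
Then $\varepsilon_{k+1}=\varepsilon_k^2$ and $Y^1=0$. For $Y=(\mu,y)\in X$, put
$$r(Y)=\Big(\int_\Omega(y^2+tm)\Big)^{1/2}.$$
Let $\mathcal Q(Y)=(\mu^+,y^+)\in X$ be the solution of
$$Ly^+-\mu^+u=p(2p+1)\zeta u^{2p-1}(y^2+tm)-\mu y,\qquad(u,y^+)=\tfrac12r(Y)^2.\tag{4.2}$$
Equivalently, $\mathcal Q(Y)=\mathcal G'(z)^{-1}(\mathcal B(Y)+t\mathcal B_m)$, where $\mathcal B_m$ is the weak limit of $\mathcal B(0,\tau_N)$ in $Z^*$.

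**Lemma 4.1.** *As $N_k\to\infty$, uniformly for $Y^k$ in bounded subsets of $X$,*
$$\|Y^{k+1}-\mathcal Q(Y^k)\|_X\to0,\qquad\varepsilon_k^{-1}\|u-u^k\|_0-r(Y^k)\to0.$$

*Proof.* Put $T_N=(0,\tau_N)$. Then $\mathcal N'(z)T_N\rightharpoonup0$ in $Z^*$, so it tends to zero strongly in $X^*$. Lemma 2.2 gives $z_N-z=e^{-\sigma N}(T_N+o(1))$, with the $o(1)$ term in $X$. Consequently, in $Z$,
$$z^k-z=\varepsilon_k\big(Y^k+\sqrt t\,T_{N_k}+o(1)\big),\qquad z_{N_{k+1}}-z=O(\varepsilon_k^2).\tag{4.3}$$
By (2.2), we have in $Z^*$
$$\varepsilon_k^{-2}\mathcal R(z^k,z_{N_{k+1}})=\mathcal B(Y^k)+\sqrt t\,\mathcal N''(z)[Y^k,T_{N_k}]+t\mathcal B(T_{N_k})+o(1).$$
The forms $(Y,\Phi)\mapsto\langle\mathcal N''(z)[Y,T_N],\Phi\rangle$ are uniformly bounded on $Z\times Z$ and tend to zero pointwise. Bounded subsets of $X$ are precompact in $Z$, so the cross term tends to zero in $X^*$, uniformly in $Y^k$. Also $\mathcal B(T_N)\to\mathcal B_m$ in $X^*$. The first claim now follows from (3.1) and Lemma 2.1. For the second, expand the squared $L^2$-norm in (4.3). The cross term vanishes by the same argument. ∎

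### 4.2 Optimality and loss of order

Let $Y_1=0$, $Y_{k+1}=\mathcal Q(Y_k)$ be the exact orbit of zero. We write $Y_k=(\mu_k,y_k)$ and $r_k=r(Y_k)$. By (4.2),
$$r_{k+1}\ge(u,y_{k+1})=r_k^2/2.$$
Hence $g_k=2^{1-k}\log(r_k/2)$ is nondecreasing. Its limit $g$ is less than $+\infty$, because $\|Y_{k+1}\|_X\lesssim1+\|Y_k\|_X^2$. The number $g$ is the analogue of the escape rate of a quadratic polynomial [16].

We say that the orbit **escapes** if $r_k>2$ for some $k$, or equivalently if $g>0$. A **trap** is a bounded set $\mathcal U\subset X$ that contains $0$ and, for some $\alpha>0$, the $\alpha$-neighborhood of $\mathcal Q(\mathcal U)$.

**Theorem 4.2.** *Assume (A) and (4.1).*

*(i) If $\mathcal Q$ has a trap, Algorithm 3.1 is optimal for every sufficiently large $N_1$.*

*(ii) If the orbit escapes, Algorithm 3.1 loses order for every sufficiently large $N_1$. More precisely, let $0<g_-<g<g_+$. For every sufficiently large $N_1$, and then for all sufficiently large $k$,*
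$$\|u-u^k\|_0\ge\delta_{N_k}^{\,1-g_-/(\sigma N_1)},\qquad\|z-z^k\|_X\le\delta_{N_k}^{\,1-g_+/(\sigma N_1)}.\tag{4.4}$$

*Proof.* (i) If $N_1$ is large, Lemma 4.1 and induction give $Y^k\in\mathcal U$ for all $k$. Thus $\|z^k-z_{N_k}\|_X\lesssim\varepsilon_k$. This is $o(\delta_{N_k})$ because $\|\tau_N\|_1\to\infty$.

(ii) Hölder's inequality with exponents $6,2,6,6$ gives $\|\mathcal B(\mu,y)\|_{X^*}\lesssim\|y\|_0\|(\mu,y)\|_X$. Since $\|y_k\|_0\le r_k\le2e^{2^{k-1}g}$, it follows that
$$1+\|Y_{k+1}\|_X\le Ce^{2^{k-1}g}(1+\|Y_k\|_X),\qquad\text{so}\qquad1+\|Y_k\|_X\le C^ke^{2^{k-1}g}.\tag{4.5}$$
For each fixed $j$, Lemma 4.1 and the continuity of $\mathcal Q$ give $Y^j\to Y_j$ and $D_j/\varepsilon_j\to r_j/2$ as $N_1\to\infty$. By (4.3), there is $C'$, independent of $j$, such that for large $N_1$
$$E_j\le C'(1+\|Y_j\|_X)\varepsilon_j,\qquad\eta_k\le C'\varepsilon_k\quad\text{for all }k.$$

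Choose $\alpha>0$ with $g_-<g-\alpha$ and $g+\alpha<g_+$. By (4.5), we can fix $j$ such that $g_j>g-\alpha$ and $C'(1+\|Y_j\|_X)\le e^{2^{j-1}(g+\alpha)}$. For large $N_1$, the inequalities
$$D_k\ge e^{2^{k-1}(g-\alpha)}\varepsilon_k,\qquad E_k\le e^{2^{k-1}(g+\alpha)}\varepsilon_k\tag{4.6}$$
then hold at $k=j$. Both right-hand sides are squared when $k$ increases by one. Theorems 3.1 and 3.2 therefore extend (4.6) to all $k\ge j$. Theorem 3.2 and Lemma 2.2 also give
$$\|z-z^k\|_X\lesssim\delta_{N_k}+e^{2^{k-1}(g+\alpha)}\varepsilon_k\qquad(k>j).$$
Finally, $e^{2^{k-1}c}\varepsilon_k=\varepsilon_k^{1-c/(\sigma(N_1-s))}$ for every $c$, and $\log\delta_{N_k}/\log\varepsilon_k\to1$. This proves (4.4). ∎

**Corollary 4.3.** *For every sufficiently large $N_1$, the method is optimal if $m=0$ or if the fixed offset $s$ is large enough. It loses order if $t\int_\Omega m>4$.*

*Proof.* We have $\|\mathcal Q(Y)\|_X\le C(\|Y\|_X^2+t\|m\|_{L^{p+1}})$ with $C$ independent of $t$. A small ball is therefore a trap when $t\|m\|_{L^{p+1}}$ is small. In the last case, $r_1>2$. ∎

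## 5 Multigrid method with mixing or smoothing

In [19], mixing is the remedy proposed for strong nonlinearity. It does not cure the loss of order.

**Theorem 5.1.** *If the orbit escapes, the lower bound in (4.4) holds for all choices $\theta_k\in(0,\frac12]\cup\{1\}$, as long as the iterates are defined. The required size of $N_1$ does not depend on these choices.*

*Proof.* Take $j$ and $\alpha$ from the preceding proof. By Theorem 3.1, it suffices to obtain the first inequality in (4.6) on one level. If $\theta_2=\dots=\theta_j=1$, it holds on level $j$ as before.

Otherwise, let $i<j$ be the first index with $\theta_{i+1}\le\frac12$. As $N_1\to\infty$, Lemma 4.1 gives
$$\|u-u^i\|_0=(r_i+o(1))\varepsilon_i,\qquad\|u-\hat u^{i+1}\|_0=O(\varepsilon_i^2).$$
Escape implies $m\ne0$, so $r_i>0$. Hence $D_{i+1}\gtrsim\varepsilon_i=\varepsilon_{i+1}^{1/2}$. For large $N_1$, this gives the required inequality on level $i+1$. ∎

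The loss is caused by the square of the omitted modes. This suggests estimating those modes before linearizing. The correction below is of the kind used for planewave post-processing in [8].

**Algorithm 5.1.** Set $z^1=z_{N_1}$. For $k=1,2,\dots$:

1. Let $\Pi_k=P_{N_{k+1}}-P_{N_k}$. Find $c^k\in\operatorname{ran}\Pi_k$ such that
$$(\nabla c^k,\nabla v)=-\langle\mathcal G(z^k),(0,v)\rangle\qquad\forall\,v\in\operatorname{ran}\Pi_k.$$
2. Obtain $z^{k+1}$ by one undamped Newton step in $X_{N_{k+1}}$ from $\tilde z^k=(\lambda^k,u^k+c^k)$.

In a sine basis, the system in Step 1 is diagonal.

**Theorem 5.2.** *Assume (A) and (4.1), with any fixed $s$. Then Algorithm 5.1 is optimal for every sufficiently large $N_1$.*

*Proof.* Suppose that $Y^k$ lies in a fixed bounded set. Define $f\in H_0^1(\Omega)$ by
$$(\nabla f,\nabla v)=\langle\mathcal N(z^k)-\mathcal N(z),(0,v)\rangle\qquad\forall\,v\in H_0^1(\Omega).$$
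Since $\mathcal G(z)=0$ and $\Pi_ku^k=0$, we have $c^k=\Pi_ku-\Pi_kf$. By (4.3), $f/\varepsilon_k$ lies in a fixed compact subset of $H_0^1(\Omega)$. Hence $\|\Pi_kf\|_1=o(\varepsilon_k)$. Moreover,
$$\Pi_ku=-\varepsilon_k\sqrt t\,\tau_{N_k}+O(\varepsilon_k^2)\quad\text{in }L^{2p+2}.$$
Thus $\tilde z^k-z=\varepsilon_k(Y^k+o(1))$ in $Z$. The proof of Lemma 4.1 now gives $Y^{k+1}=\mathcal G'(z)^{-1}\mathcal B(Y^k)+o(1)$. A small ball is a trap for this map, and we conclude as in Theorem 4.2(i). ∎

## 6 Results for the sine spectral discretization

In this section, $\Omega=(0,1)$, $W=0$, and
$$V_N=\operatorname{span}\{\sin n\pi x:1\le n\le2N\}.$$
Then $P_N$ truncates the sine series. Rule (4.1) doubles the number of modes and withholds $2s$ of them.

### 6.1 Example 1: the Gross–Pitaevskii equation

Let $p=1$. The ground state is a Jacobi elliptic function [10]. For a modulus $\kappa\in(0,1)$, let $K$ and $K'$ be the complete elliptic integrals of the first kind, and put
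$$\sigma=\frac{\pi K'}K,\qquad q=e^{-\sigma},\qquad w(\xi)=\kappa\operatorname{sn}(\xi,\kappa),\qquad\omega^2=\frac1{2K}\int_0^{2K}w^2.$$
Since $-w''+2w^3=(1+\kappa^2)w$, the function $u(x)=w(2Kx)/\omega$ is the ground state for
$$\zeta=8K^2\omega^2,\qquad\lambda=4K^2(1+\kappa^2).$$
The Fourier series of $\operatorname{sn}$ [11, (22.11.1)] and Parseval's identity give
$$u(x)=\sqrt{\frac{32\pi^2}\zeta}\sum_{n\text{ odd}}\frac{q^{n/2}}{1-q^n}\sin n\pi x,\qquad\zeta=16\pi^2\sum_{n\text{ odd}}\frac{q^n}{(1-q^n)^2},\tag{6.1}$$
where $n\ge1$. In particular, $\zeta$ increases from $0$ to $\infty$ as $q$ increases from $0$ to $1$.

Summing the tail of (6.1), we find, uniformly in $x$,
$$\tau_N(x)=-\sqrt{\frac{32\pi^2q}\zeta}\operatorname{Im}\frac{e^{(2N+1)\pi ix}}{1-qe^{2\pi ix}}+O(q^{2N}).$$
Also, $\|\tau_N\|_1$ is of exact order $N$. By the Riemann–Lebesgue lemma, (A) holds with
$$m(x)=\frac{4\pi^2/\zeta}{\sinh^2(\sigma/2)+\sin^2\pi x},\qquad\int_0^1m=\frac{16\pi^2q}{\zeta(1-q^2)},\qquad t=q^{2s}.\tag{6.2}$$

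We begin with weak interaction.

**Theorem 6.1.** *There is $\zeta_0>0$ with the following property. Let $p=1$, $0<\zeta<\zeta_0$ and $s\in\mathbb Z$. For every sufficiently large $N_1$, Algorithm 3.1 is optimal if $s\ge0$ and loses order if $s<0$.*

*Proof.* As $q\to0$, the functions $u$ and $m$ stay uniformly bounded, $\lambda\to\pi^2$, and (6.1)–(6.2) give
$$\zeta=O(q),\qquad\int_0^1m=1-2q+O(q^2).\tag{6.3}$$
If $s<0$, then $t\int m>4$ for small $q$, and Corollary 4.3 applies.

Let $s\ge0$, so that $t\le1$. The second eigenvalue of $-\partial_x^2+\zeta u^2$ is at least $4\pi^2$. Hence $\langle Lv,v\rangle\ge\frac12\|v\|_1^2$ whenever $(u,v)=0$ and $\lambda\le2\pi^2$.

Write $y=au+v$ and $y^+=a^+u+v^+$, with $v$ and $v^+$ orthogonal to $u$ in $L^2$. Suppose that $|a|,|\mu|,\|v\|_1\le1$. We test (4.2) with $v^+$ and with $u$, and use $Lu=2\zeta u^3$. With a constant $C_0$ independent of $q$ and $s$, this gives
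$$a^+=\tfrac12\Big(a^2+\|v\|_0^2+t\int m\Big),\qquad\|v^+\|_1\le C_0(q+|\mu|\|v\|_1),\qquad|\mu^+-a\mu|\le C_0q.$$
Consider the set
$$\mathcal U=\{|a|\le1-\sqrt q,\quad\|v\|_1\le2C_0q,\quad|\mu|\le2C_0\sqrt q\}.$$
On $\mathcal U$, the preceding estimates and (6.3) yield
$$0\le a^+\le1-\sqrt q-\tfrac q2+O(q^2),\qquad\|v^+\|_1\le C_0q+O(q^{3/2}),\qquad|\mu^+|\le2C_0\sqrt q-C_0q.$$
Thus $\mathcal U$ is a trap for small $q$, and Theorem 4.2 applies. ∎

**Remark 6.2.** For $s=0$ and $q\to0$, the recursion for $a/2$ becomes $x\mapsto x^2+\frac14$. The value $\frac14$ is the cusp of the Mandelbrot set, beyond which the orbit of zero is unbounded. Optimality of doubling is therefore decided by the correction $-2q$ in (6.3).

Next we turn to strong interaction. We use the variable $\xi=2Kx\in I=(0,2K)$, and rename $\omega y$, $\mu/(4K^2)$ and $\omega^2m$ as $y$, $\mu$ and $m$. With $\mathcal L=-\partial_\xi^2+6w^2-1-\kappa^2$, the map (4.2) becomes
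$$\mathcal Ly^+-\mu^+w=6w(y^2+tm)-\mu y,\qquad2\int_Iwy^+=\int_I(y^2+tm)=r^2\int_Iw^2,\tag{6.4}$$
where $r=r(Y)$ is unchanged and
$$m(\xi)=\frac{\pi^2/(2K^2)}{\sinh^2\frac{\pi K'}{2K}+\sin^2\frac{\pi\xi}{2K}}.$$
Both $w$ and $m$ are symmetric about $\xi=K$.

As $\zeta\to\infty$, we have $\kappa\to1$, $K\to\infty$ and $K'\to\pi/2$. On $[0,K]$, the function $w$ is increasing and at most 1, and $m\le C/(1+\xi^2)$. The locally uniform limits
$$w\to w_\infty=\tanh\xi,\qquad m\to m_\infty=\frac2{\xi^2+\pi^2/4}\tag{6.5}$$
are therefore uniform on $[0,K]$. It also follows that $\omega\to1$ and
$$\sigma\sqrt\zeta\to\sqrt2\,\pi^2.\tag{6.6}$$

To detect escape, we use Kaplan's eigenfunction method [13]. Put
$$\phi=w\sqrt{1-w^2}=\kappa\operatorname{sn}\xi\operatorname{dn}\xi,\qquad b(y)=\int_Iy\phi\Big/\int_Iw\phi.$$
Direct differentiation and integration give
$$\mathcal L\phi=3\kappa^2\phi,\quad\mathcal Lw=4w^3,\quad\int_Iw\phi=\frac{\kappa^2\pi}2,\quad\int_I\frac\phi w=\pi,\quad\int_0^K\phi=\kappa.\tag{6.7}$$
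Since $\phi>0$, we have $\mathcal L\ge3\kappa^2$. For $\kappa^2\ge\frac12$, the operator $\mathcal L$ is thus uniformly coercive in the full $H^1$-norm and obeys the maximum principle.

**Lemma 6.3.** *If $\kappa^2\ge\frac12$, then (6.4) implies*
$$|\mu^+|\le4r|\mu|+24r^2,\qquad b(y^+)\ge b(y)^2-|\mu^+|-|\mu||b(y)|.$$

*Proof.* Let $\psi=\mathcal L^{-1}w$. By (6.7),
$$\mathcal L\Big(\frac w4\Big)\le w\le w\big(w^2+\sqrt{1-w^2}\big)=\mathcal L\Big(\frac w4+\frac\phi{3\kappa^2}\Big).$$
The maximum principle gives $w/4\le\psi\le w$. Testing (6.4) with $\psi$, we obtain
$$\mu^+\int_Iw\psi=\mu\int_Iy\psi+\int_I\big(\tfrac12-6w\psi\big)(y^2+tm),$$
which implies the first estimate.

The Cauchy–Schwarz inequality and (6.7) give $\int_Iw\phi y^2\ge\frac{\kappa^2}2b(y)^2\int_Iw\phi$. Testing (6.4) with $\phi$ therefore yields
$$3\kappa^2b(y^+)\ge3\kappa^2b(y)^2+\mu^+-\mu b(y).$$
The second estimate follows because $3\kappa^2\ge1$. ∎

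The limit problem is
$$\mathcal L_\infty v:=-v''+(6w_\infty^2-2)v=6w_\infty(v^2+tm_\infty),\qquad v\in H_0^1(0,\infty).\tag{6.8}$$
We define
$$t_*=\sup\{t\ge0:\text{(6.8) has a solution}\},\qquad c_*=\frac{\log(1/t_*)}{2\sqrt2\,\pi^2}.$$
The positive function $\phi_\infty=\tanh\xi\operatorname{sech}\xi$ satisfies $\mathcal L_\infty\phi_\infty=3\phi_\infty$. Hence $\mathcal L_\infty$ is also coercive and obeys the maximum principle. We put $b_\infty(v)=\frac4\pi\int_0^\infty v\phi_\infty$ and, as in the classical theory of such problems [14], consider the monotone iteration
$$v_1=0,\qquad\mathcal L_\infty v_{k+1}=6w_\infty(v_k^2+tm_\infty),\qquad v_{k+1}\in H_0^1(0,\infty).\tag{6.9}$$

**Lemma 6.4.** *We have $0<t_*\le(4+\pi^2)/32<1$, so $0<c_*<\infty$. If $t>t_*$, there is $j$ such that $b_\infty(v_k)\ge2^{2^{k-j}}$ for all $k\ge j$.*

*Proof.* For small $t$, the map in (6.9) is a contraction on a small ball of $H_0^1(0,\infty)$. Thus $t_*>0$.

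The function $\frac4\pi w_\infty\phi_\infty=\frac2\pi(\operatorname{sech}+\operatorname{sech}'')$ is a probability density on $(0,\infty)$ with second moment $2+\pi^2/4$. By Jensen's inequality, the mean of $m_\infty$ with respect to it is at least $4/(4+\pi^2)$. Testing (6.9) with $\phi_\infty$, as in Lemma 6.3, gives
$$b_\infty(v_{k+1})\ge b_\infty(v_k)^2+\frac{8t}{4+\pi^2}.\tag{6.10}$$
A solution of (6.8) satisfies the same inequality with $v_{k+1}=v_k=v$. This forces $8t/(4+\pi^2)\le\frac14$.

Now let $t>t_*$. By (6.10), it suffices to show that $b_\infty(v_k)$ is unbounded. Suppose it is bounded. Then $\int w_\infty\phi_\infty v_k^2\le\frac12\int\phi_\infty v_{k+1}$ is bounded as well. Hence $v_k$ increases to a limit $v$ in $L^2_{\rm loc}(0,\infty)$. This limit solves the differential equation in (6.8), so it is smooth and positive on $(0,\infty)$. For $h\in C_c^\infty(0,\infty)$,
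$$\langle\mathcal L_\infty h,h\rangle=\int\frac{\mathcal L_\infty v}vh^2+\int v^2\big|(h/v)'\big|^2\ge6\int w_\infty vh^2.\tag{6.11}$$
By Fatou's lemma, the inequality extends to all $h\in H_0^1(0,\infty)$.

We now lower the parameter to recover a finite-energy solution, in the spirit of [5]. Choose $\vartheta<1$ with $\vartheta t>t_*$, and let $\tilde v_k$ be the iterates (6.9) for the parameter $\vartheta t$. Induction gives $\tilde v_k\le\vartheta v_k$, so $\tilde v_k^2\le\vartheta v\tilde v_{k+1}$. Testing with $\tilde v_{k+1}$ and using (6.11), we obtain
$$(1-\vartheta)\langle\mathcal L_\infty\tilde v_{k+1},\tilde v_{k+1}\rangle\le6t\|m_\infty\|_{L^2}\|\tilde v_{k+1}\|_{L^2}.$$
Thus $\tilde v_k$ is bounded in $H_0^1(0,\infty)$. Its monotone limit solves (6.8) with the parameter $\vartheta t>t_*$, which is a contradiction. ∎

**Theorem 6.5.** *Let $p=1$ and $0<\alpha<c_*$. There is $\zeta_\alpha$ such that the following statements hold for $\zeta\ge\zeta_\alpha$ and every $N_1\ge N_0(\zeta,s)$.*

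*(i) If $0\le s\le(c_*-\alpha)\sqrt\zeta$, then Algorithm 3.1 loses order and satisfies (4.4). This includes plain doubling. The lower bound persists under the mixing of Theorem 5.1.*

*(ii) If $s\ge(c_*+\alpha)\sqrt\zeta$, then Algorithm 3.1 is optimal.*

*Proof.* Recall that $t=e^{-2\sigma s}$. By (6.6) and Theorems 4.2 and 5.1, it is enough to prove two claims for large $K$. For fixed $t_0>t_*$, the orbit escapes whenever $t_0\le t\le1$. For fixed $t_0<t_*$, there is a trap whenever $t\le t_0$.

*Escape.* Suppose the first claim fails. Then there is a sequence with $K\to\infty$ and $t\to\bar t>t_*$ along which $r_k\le2$ for all $k$. Lemma 6.3 gives $|\mu_{k+1}|\le8|\mu_k|+96$, and hence $|\mu_k|\le2\cdot8^k$. If $b(y_k)\ge8^{k+1}$ for some $k$, the same lemma gives
$$b(y_{k+1})\ge8^{k+1}\cdot6\cdot8^k-2\cdot8^{k+1}\ge8^{k+2}.$$
Then $b(y_k)$ would be unbounded for that value of $K$, contrary to $r_k\le2$. Therefore
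$$b(y_k)<8^{k+1}\quad\text{for all }k,\text{ along the whole sequence.}\tag{6.12}$$

On the other hand, for each fixed $k$ we have $\|y_k\|_{H^1(I)}=O(1)$ and $\mu_k=O(1/K)$. Indeed, this holds for $k=1$. If it holds for $k$, then $r_k^2=O(1/K)$, so Lemma 6.3 gives $\mu_{k+1}=O(1/K)$. By (6.4), $\mathcal Ly_{k+1}$ is then bounded in $L^2(I)$, and coercivity bounds $y_{k+1}$ in $H^1(I)$.

Extend $y_k$ by zero to $(0,\infty)$. By (6.5) and induction on $k$, every weak $H^1$ limit satisfies (6.9) with the parameter $\bar t$. Hence $y_k\to v_k$ locally uniformly, with a uniform bound. Since $\int_0^K\phi\to1=\int_0^\infty\phi_\infty$, Scheffé's lemma gives $\phi\mathbf 1_{[0,K]}\to\phi_\infty$ in $L^1$. As $y_k$ is symmetric about $K$, we conclude that $b(y_k)\to b_\infty(v_k)$. Now (6.12) gives $b_\infty(v_k)\le8^{k+1}$ for all $k$, which contradicts Lemma 6.4.

*Construction of a barrier.* Let $t_0<t_*$. Choose $t_1>t_0$ for which (6.8) has a solution $v$. Then $v\ge0$, and $v,v',v''$ tend to zero at infinity. The function $\chi=\operatorname{sech}^3\xi+4\tanh\xi$ has a positive infimum and satisfies
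$$\mathcal L_\infty\chi=(1-6w_\infty^2)\operatorname{sech}^3\xi+16w_\infty^3\ge c_0>0.$$
To see this, note that the expression is positive when $w_\infty^2\le\frac16$. Otherwise it exceeds $w_\infty^2(16w_\infty-6)>0$, and it tends to 16 at infinity.

For $\bar y=v+\eta\chi$ with $\eta>0$, we have
$$\mathcal L_\infty\bar y-6w_\infty(\bar y^2+t_0m_\infty)\ge c_0\eta+6w_\infty\big((t_1-t_0)m_\infty-2\eta\chi v\big)-6\eta^2\chi^2.$$
Outside a fixed compact set, $12\chi v\le c_0/4$. On that set, the large bracket is nonnegative when $\eta$ is small. The right-hand side is therefore at least $c_0\eta/2$ for small $\eta$.

The function $\bar y-4\eta$ tends to zero at infinity together with its first two derivatives. Cutting it off far enough out, we may assume that $\bar y=4\eta$ for large $\xi$, with the lower bound weakened to $c_0\eta/3$. Set $\bar y_K(\xi)=\bar y(\min\{\xi,2K-\xi\})$. By (6.5), for large $K$ and all $t\le t_0$,
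$$\mathcal L\bar y_K\ge6w(\bar y_K^2+tm)+c_0\eta/4.\tag{6.13}$$

*The trap.* Consider
$$\mathcal U_0=\{(\mu,y)\in\mathbb R\times H_0^1(I):|\mu|\le\eta^{3/2},\ |y|\le\bar y_K\}.$$
Since $\int_I(\bar y_K^2+m)/\int_Iw^2\to16\eta^2$, we have $r\le5\eta$ on $\mathcal U_0$ for large $K$. We fix $\eta$ small and then take $K$ large. Lemma 6.3 gives
$$|\mu^+|\le20\eta^{5/2}+600\eta^2\le\tfrac12\eta^{3/2}.$$
Since $\sup\bar y$ is bounded independently of $\eta$, (6.4) and (6.13) give
$$|\mathcal Ly^+|\le6w(\bar y_K^2+tm)+\eta^{3/2}(1+\sup\bar y)\le\mathcal L\bar y_K-c_0\eta/8\le\vartheta\,\mathcal L\bar y_K$$
for some $\vartheta\in(0,1)$. By the maximum principle, $|y^+|\le\vartheta\bar y_K$. The same estimate shows that $\mathcal Q(\mathcal U_0)$ is bounded in $\mathbb R\times H_0^1(I)$. Finally, $\min\bar y_K>0$ and $H^1(I)\subset L^\infty(I)$. The intersection of $\mathcal U_0$ with a sufficiently large ball is therefore a trap. ∎

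### 6.2 Example 2: higher powers

The transition in Example 1 reflects the simple poles of the ground state in the complex plane, which make $m$ nonzero. Higher powers produce weaker singularities, and the transition disappears.

**Theorem 6.6.** *Let $p\ge2$ and $\zeta>0$. Then (A) holds with $m=0$. Consequently, for every integer $s$, Algorithm 3.1 is optimal for all sufficiently large $N_1$.*

*Proof.* The odd 2-periodic extension of $u$ is real-analytic. It satisfies $(u')^2=F(u)$, where $F$ is a polynomial of degree $2p+2$. For large complex $U$, termwise integration gives
$$\int_U^\infty F^{-1/2}=H(1/U)^p,$$
where $H$ is holomorphic near zero, $H(0)=0$ and $H'(0)\ne0$. On a disc or half-disc where $u$ is holomorphic and large, it follows that
$$1/u(x)=H^{-1}\big((\pm(x-x_0))^{1/p}\big)\tag{6.14}$$
for some $x_0$. If $u$ were entire, it would take arbitrarily large values, and continuing (6.14) to $x_0$ would produce a singularity. Hence the maximal strip of holomorphy $|\operatorname{Im}x|<\varrho$ has $0<\varrho<\infty$.

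Let $x_0$ lie on the boundary of this strip. If $u$ is bounded along a sequence in the strip tending to $x_0$, then so is $u'$. Cauchy's existence theorem for the second-order equation then extends $u$ across $x_0$. Otherwise $u\to\infty$ at $x_0$, and (6.14) holds near this point. The singular points on the boundary are therefore isolated, and there is a finite nonzero number of them per period. Near each one, $u$ continues to a slit disc and
$$u(x)=c(x-x_0)^{-1/p}+O(1),\qquad c\ne0.$$

We apply singularity analysis [12, Theorems VI.3 and VI.5] in the variable $e^{i\pi x}$. It states that each of finitely many such singularities on the circle of convergence contributes a nonzero term of order $n^{1/p-1}$ to the normalized $n$-th coefficient, with total error $O(n^{-1})$. The sine coefficients of $u$ therefore satisfy
$$\hat u_n=e^{-\pi\varrho n}n^{1/p-1}\Big(\sum_{j=1}^Jc_je^{in\varphi_j}+o(1)\Big),$$
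where $c_j\ne0$ and the numbers $e^{i\varphi_j}$ are distinct. Since the associated Vandermonde matrix is invertible, the largest modulus of the sum over any $J$ consecutive values of $n$ is bounded below by a positive constant. With $\sigma=2\pi\varrho$, we obtain
$$\|\tau_N\|_{L^\infty}\lesssim N^{1/p-1}\to0,\qquad N^{1/p}\lesssim\|\tau_N\|_1\lesssim N^{1/p}.$$
Thus (A) holds with $m=0$, and Corollary 4.3 applies. ∎

## 7 Concluding remarks

In this paper, we have shown that doubling is the critical refinement rate for the multigrid Newton method with exponentially convergent discretizations. For the one-dimensional Gross–Pitaevskii equation without potential, it is optimal for weak interaction and loses order for strong interaction. The fraction of digits lost is about $g/(\sigma N_1)$, so a finer initial space reduces the loss but does not remove it. Withholding slightly more than $2c_*\sqrt\zeta$ modes per level removes it, and so does one diagonal smoothing step.

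These are asymptotic statements in exact arithmetic. Theorem 4.2 does not decide the case in which the orbit neither escapes nor lies in a trap, and we have not proved that there is a single transition value of $\zeta$ between the two regimes. Verifying Assumption (A) for nonconstant potentials and in higher dimensions also remains open.
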